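# Thermal Noise Costs One Layer: Entrapment Without Local Minima in XOR and Other Boolean Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamey (1998) proved that the XOR network has no regional local minima, and suggested that thermal noise at any temperature will escape entrapment which is not caused by a local minimum. This paper asks which Boolean tasks such noise actually solves. The search is a Langevin diffusion without weight decay, and the targets are $\delta$ and $1-\delta$ with $0<\delta<\frac12$. For squared error with a sigmoidal output the answer is complete. At constant temperature, arbitrarily small error is reached almost surely from every start if and only if a threshold network with one layer fewer can compute the task. With one hidden layer, of any width, these are the linearly separable tasks. For XOR the lower limit of the error is exactly $\min\{\delta^2/2,(1-2\delta)^2/3\}$, and slow logarithmic cooling does not reduce it. For cross-entropy or a linear output, with one hidden layer of at least three nodes, every non-constant task on three or more bits traps the search forever with positive probability.

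**Keywords:** Feedforward nets, Error surface, Simulated annealing, Langevin dynamics, Recurrence, XOR

## 1 Introduction

One reason for proving that an error surface has no local minima is the expectation that a little noise will then suffice for learning. Hamey (1998) showed that from every weight configuration of the XOR network with two hidden nodes, a non-ascending trajectory leads to a solution. In his discussion he inferred that entrapment of this kind calls for no annealing schedule, because any positive temperature will overcome it in time.

On a bounded weight space the inference is sound, since a noisy search visits every open set. A sigmoidal network, however, has plateaus of infinite extent and high dimension. A search which diffuses along one of them may never find the exit. This raises the question: *for which tasks and networks is thermal noise certain to bring the error arbitrarily close to zero?*

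The present paper makes three contributions. Firstly, it answers the question for squared error with a sigmoidal output node, for all widths, depths and constant temperatures (theorem 1). Noise succeeds exactly when the task can already be computed by a threshold gate in the last hidden layer. A network with one hidden layer is therefore no more capable than a perceptron in this respect. XOR defeats the 2-$m$-1 network for every $m$, yet is solved by the 2-2-1-1 network.

Secondly, the lower limit of the error is computed exactly for XOR (theorem 2). It depends on neither the temperature nor the number $m\ge2$ of hidden nodes. The failures in both theorems persist under the classical cooling schedule $c/\log t$ whenever $c$ is large.

Thirdly, a more severe failure is proved for the two other costs that Hamey considered, cross-entropy and squared error with a linear output. With positive probability the network collapses permanently, so that at each late time all but at most two of its outputs nearly coincide. Parity is then held near the error of a constant output, even in networks wide enough to have no regional local minima. A variant of this trap defeats every non-constant task on at least three bits (theorem 3). XOR lies on the boundary of the argument. For these two costs we show that its waiting time has no finite moment of positive order (theorem 4), but we do not determine whether that time is almost surely finite.

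Section 2 fixes the notation and section 3 reviews earlier work. Section 4 defines reliable search, and section 5 explains the mechanism informally for XOR. The proofs occupy sections 6 and 7. Section 8 discusses their implications and limits.

## 2 Notation

A *task* is a non-constant function $F:\{0,1\}^n\to\{0,1\}$ with $n\ge2$. It has $N=2^n$ input patterns $\alpha$. The target $T^\alpha$ is $\delta$ if $F(\alpha)=0$ and $1-\delta$ otherwise, where $0<\delta<\frac12$.

The network has $H\ge1$ hidden layers with activation $f(x)=1/(1+e^{-x})$, and one output node which forms layer $H+1$. Consecutive layers are fully connected, every node has a bias, and there are no short-cut connections. The last hidden layer has $m$ nodes, with weighted sums $x_j^\alpha$ and outputs $y_j^\alpha=f(x_j^\alpha)$. The output node receives
$$z^\alpha=\phi+\sum_j v_jy_j^\alpha .$$
The weights and biases form a vector $w\in\mathbb R^D$, and the error is $E(w)=\sum_\alpha e_\alpha(z^\alpha)$.

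The *bounded cost* is $e_\alpha(z)=\frac12(f(z)-T^\alpha)^2$. The two *unbounded costs* are $\frac12(z+\frac12-T^\alpha)^2$ and the cross-entropy $\log(1+e^z)-T^\alpha z$, from which we subtract its minimum. Both are convex and satisfy
$$e_\alpha(z)\ge c|z|-C,\qquad |e_\alpha'(z)|\le C(1+|z|). \tag{1}$$
Throughout, $c$ and $C$ are positive constants which may change from line to line. For patterns with $F(\alpha)\ne F(\alpha')$ put
$$e_*=\min_z\,\bigl(e_\alpha(z)+e_{\alpha'}(z)\bigr)>0 .$$
This is the least error incurred by giving the two patterns the same output. For the bounded cost, $e_*=(1-2\delta)^2/4$.

Thermal search is modelled by the diffusion
$$dW_t=-\beta(t)\nabla E(W_t)\,dt+\sqrt2\,d\mathsf B_t , \tag{2}$$
where $\mathsf B$ is Brownian motion and the inverse temperature $\beta$ is smooth, positive and non-decreasing. Writing $a=e^{-\beta E}$, the generator is $a^{-1}\operatorname{div}(a\nabla\,\cdot\,)$. Since $E$ is smooth and non-negative, the solution does not explode (Fournier & Tardif, 2021, appendix). By Girsanov's theorem, the law of $W_t$ is equivalent to Lebesgue measure for every $t>0$. We write $B_R$ for the open ball of radius $R$ about the origin.

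## 3 Previous Work

Hamey (1998), building on Lisboa and Perantonis (1991), established the existence of escape trajectories for XOR. For convex costs, non-ascending trajectories to a global minimum exist for every task once a single hidden layer has as many nodes as there are patterns (Venturi, Bandeira, & Bruna, 2019). These results do not say whether a random search will find such a trajectory.

Equation (2) is the continuous form of simulated annealing (Kirkpatrick, Gelatt, & Vecchi, 1983; Geman & Hwang, 1986). On a compact manifold, the temperature $c/\log t$ succeeds when $c$ is large enough (Holley, Kusuoka, & Stroock, 1989). Fournier and Tardif (2021) extend this to potentials on $\mathbb R^D$ which tend to infinity, have barriers of bounded height, and have a finite Gibbs measure at some temperature. Fournier, Monmarché, and Tardif (2021) show that for radial potentials growing like $\log\log|w|$, slow cooling can fail because the search escapes to infinity.

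In our setting, escape to infinity does not decide the outcome, because the set of solutions is itself unbounded. In theorem 1 the weights diverge in the successful case as well as in the unsuccessful one.

The closest work on neural networks is that of Portilheiro, Liebana, Saxe, and Orbanz (2026). They renormalize equilibrium distributions which are infinite because of parameter symmetries, and derive an entropic preference for simple functions. Chen, Kunin, Yamamura, and Ganguli (2023) obtain collapse to simpler networks from the weight-dependent noise of stochastic gradient descent. Wang and Zhu (2026) determine which global minimizers are selected by annealing on singular landscapes. Tsipory, Gaash, Harel, Srebro, and Soudry (2026) obtain guarantees for Langevin training from a lower bound on the tangent kernel. We know of no earlier classification of tasks by whether the search keeps returning to small error.

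The analytic tools below are classical. They are the inequality of Nash (1958), the exponential weights of Davies (1987), and Gaussian bounds for heat kernels. Lemma 3 is an analogue of the rate of escape found by Dvoretzky and Erdős (1951) in three dimensions. Lemma 6 combines the logarithmic transformation of Fleming (1978) with the use of flows to prove transience (Lyons, 1983).

## 4 Definition of Reliable Search

At positive temperature the error cannot be expected to stay near zero. We ask only that it should get there.

**Definitions.** Search at a constant temperature is *reliable* if, from every starting point and for every $\varepsilon>0$, it almost surely reaches a point where $E<\varepsilon$. The *error floor* of a run is $E_\infty=\liminf_{t\to\infty}E(W_t)$.

**Lemma 1.** Let $\beta$ be constant. The search is reliable if and only if $E_\infty=0$ almost surely from every start. If $\mathbb P(E_\infty>b)>0$ from some start, then there are starts from which the probability that $E(W_t)>b$ for *all* $t\ge0$ is arbitrarily close to one.

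*Proof.* The first assertion follows by restarting the process at integer times. For the second, let $h(w)$ be the probability, starting at $w$, that the error always exceeds $b$. The hypothesis gives $\mathbb E\,h(W_k)>0$ for some integer $k$, so $h$ is positive somewhere. Start at such a point. By Lévy's zero-one law, $h(W_t)\to1$ almost surely on the event that the error always exceeds $b$. □

For a node $\nu$ and a binary vector $b$ indexed by the preceding layer, let $\ell_{\nu,b}(w)$ be the weighted sum, including the bias, which $\nu$ computes on input $b$. We call this linear function of $w$ a *wall form*.

**Remark.** Any three distinct wall forms are linearly independent. Forms belonging to different nodes involve disjoint sets of weights. For a single node, the coefficient vectors $(1,b)$ are independent because no three vertices of a cube are collinear.

The *threshold network* with weights $w$ is obtained by letting each node $\nu$ output 1 on input $b$ if $\ell_{\nu,b}(w)>0$, and 0 otherwise.

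**Definition.** A Boolean function is *computable with a layer to spare* if, for some weights, it is computed by a node in layer $H$ of the threshold network.

When $H=1$, this means that the function is linearly separable.

## 5 The XOR Error Surface at Large Weights

The following count motivates the proofs but is not part of them.

With the bounded cost, $e^{-\beta E}$ lies between two positive constants. On large scales the search therefore resembles Brownian motion. The weights grow like $\sqrt t$, and a node is saturated on a given input unless the corresponding wall form is small. Brownian motion is recurrent in two dimensions and transient in three. We should thus expect two wall forms to be small together at arbitrarily late times, but never three.

To produce $\delta$ or $1-\delta$, the output node must be unsaturated. A saturated hidden layer which solves XOR presents at least three different binary vectors to the output node, so three wall forms must be small. Leaving a hidden node unsaturated also uses up a form. XOR needs three small forms, and noise supplies only two.

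An unbounded cost changes the count. Suppose that every hidden node is switched off. The cost itself then confines $\phi$, while the other weights diffuse freely. When a hidden node begins to switch on, its large output weight causes a large error, and the search is turned back. The two available small forms can adjust the outputs of two patterns. That is just enough for XOR, and too few for parity on three bits.

## 6 Reasoning with a Bounded Cost

Throughout this section the bounded cost is used, so that $0\le E\le M$ with $M=N/2$. Given a time $t$, write $\Lambda=e^{M\beta(t)}$. Then $\Lambda^{-1}\le a\le1$ at all times up to $t$.

### 6.1 Hitting Lemma

**Lemma 2** *(Hitting Lemma).* Let $Q$ be a bounded open set with smooth boundary, let $\eta$ be smooth, and let $\psi$ have Lipschitz constant $\lambda$. For $0\le s\le t$ put $h(s,w)=\mathbb E[\eta(W_\tau)\mid W_s=w]$, where $\tau$ is the smaller of $t$ and the first time from $s$ onwards at which $W$ is outside $Q$. Then
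$$\int_Q (h(s,\cdot)-\eta)^2e^{2\psi}\le t\,\Lambda\, e^{4\lambda^2t}\int_Q|\nabla\eta|^2e^{2\psi}.$$

*Proof.* The function $h$ solves $a\,\partial_sh+\operatorname{div}(a\nabla h)=0$ in $Q$. The difference $q=h-\eta$ vanishes on $\partial Q$ and at time $t$. Put $Y(s)=\int_Qq^2e^{2\psi}a$. Integration by parts gives
$$-Y'=-2\int_Q(\nabla q+2q\nabla\psi)\cdot(\nabla q+\nabla\eta)\,e^{2\psi}a+\beta'\int_QEq^2e^{2\psi}a .$$
For any vectors, $-2(X+A)\cdot(X+A')\le|A|^2+|A'|^2$. Hence
$$-Y'\le(4\lambda^2+M\beta')Y+\int_Q|\nabla\eta|^2e^{2\psi}.$$
Apply Gronwall's inequality backwards from $Y(t)=0$, and then use $a\ge e^{-M\beta(s)}$ at time $s$. □

### 6.2 Two-Wall Lemma

Call a schedule *slow* if
$$\limsup_{t\to\infty}\frac{\beta(t)}{\log t}<\frac1{N(D+8)}. \tag{3}$$
Every constant schedule is slow. For the 2-2-1 XOR network, so is the temperature $c/\log t$ with $c>68$.

**Lemma 3** *(Two-Wall Lemma).* Under a slow schedule, from any start, the following holds almost surely for all large $t$: $|W_t|\le t$, and at most two wall forms satisfy $|\ell(W_t)|\le t^{1/5}$.

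*Proof.* It suffices to treat one triple of distinct wall forms $\ell_1,\ell_2,\ell_3$. Suppose first that $W_0$ is uniformly distributed on a fixed ball. Take $t$ large and put $R=t^{1/2}(\log t)^2$.

*(i) The search stays in $B_R$.* Apply lemma 2 with $Q=B_R$, $s=0$ and $\psi(w)=-|w|/\sqrt t$. Choose $\eta\ge0$ to vanish on $B_{R-1}$ and equal 1 on $\partial B_R$, with $|\nabla\eta|\le2$. On the starting ball, $\eta=0$ and $e^{2\psi}\ge c$. By the Cauchy–Schwarz inequality, the probability of leaving $B_R$ by time $t$ is at most
$$C\bigl(t\Lambda R^De^{-2(R-1)/\sqrt t}\bigr)^{1/2}. \tag{4}$$
This decays faster than any power of $t$.

*(ii) The density spreads out.* Let $\rho_s$ be the density of the process killed on leaving $B_R$, and put $\xi=\rho_s/a$. Then $\partial_s\rho_s=\operatorname{div}(a\nabla\xi)$, with $\xi=0$ on the boundary. For $0<s\le t$, the quantity $X(s)=\int\xi^2a$ satisfies
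$$X'\le-2\Lambda^{-1}\|\nabla\xi\|_2^2+M\beta'X .$$
Nash's inequality states that $\|\xi\|_2^{2+4/D}\le C\|\nabla\xi\|_2^2\,\|\xi\|_1^{4/D}$, with $C$ depending only on $D$. Here $\|\xi\|_1\le\Lambda$ and $\|\xi\|_2^2\ge X$. Therefore $\tilde X=Xe^{-M\beta(s)}$ satisfies
$$\tilde X'\le-c\Lambda^{-1-4/D}\tilde X^{1+2/D}.$$
Integrating gives $\tilde X(s)\le C\Lambda^{D/2+2}s^{-D/2}$, and so
$$\int\rho_{t/2}^2\le X(t/2)\le C\Lambda^{D/2+3}t^{-D/2}. \tag{5}$$

*(iii) Three small forms are unlikely.* Let
$$S=\{w:|w|\le R,\ \max_i|\ell_i(w)|\le t^{1/4}\}.$$
Choose a smooth $\eta$ with values in $[0,1]$ which equals 1 near $S$, is supported within distance $t^{1/4}$ of $S$, and has $|\nabla\eta|\le Ct^{-1/4}$. The three forms are independent, so the support has volume at most $Ct^{3/4}R^{D-3}$.

Obtain $Q$ from $B_{2R}$ by removing a smooth closed neighborhood of $S$ on which $\eta=1$. Outside $Q$ we have $h=\eta$. Lemma 2 with $\psi=0$ now gives
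$$\int h(t/2,\cdot)^2\le C\Lambda\,t^{5/4}R^{D-3}. \tag{6}$$
The probability of staying in $B_R$ until time $t$ and visiting $S$ during $[t/2,t]$ is at most $\int\rho_{t/2}\,h(t/2,\cdot)$. By (5) and (6), its square is at most
$$C\Lambda^{D/2+4}\,t^{-1/4}(\log t)^{2D-6}.$$
Condition (3) makes this $O(t^{-c})$.

These bounds and (4) are summable along $t=2^k$. By the Borel–Cantelli lemma, almost surely $|W_s|\le s$ and $\max_i|\ell_i(W_s)|>s^{1/4}$ for all large $s$. The starting ball was arbitrary, so this holds from Lebesgue-almost every start.

For an arbitrary start, $W_1$ has a density. Apply what has been proved to the slow schedule $\beta(1+\cdot)$. The smaller exponent $1/5$ absorbs the shift in time. □

### 6.3 Saturation Lemma

The next lemma is deterministic. It describes what a network can compute with only two small wall forms.

**Lemma 4** *(Saturation Lemma).* Suppose that $|w|\le t$ and that at most two wall forms are *small*, meaning $|\ell(w)|\le t^{1/5}$. Then one of the following holds, with $o(1)$ uniform in $w$ as $t\to\infty$.

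(a) Some output $f(z^\alpha)$ is within $o(1)$ of 0 or 1.

(b) There is a Boolean function $G$, computable with a layer to spare, such that patterns with equal values of $G$ have outputs differing by $o(1)$.

*Proof.* Present $\alpha$ to the threshold network, and let $b_0=\alpha,b_1,b_2,\dots$ be the binary vectors produced by successive layers. In layer $k$ the pattern meets the forms $\ell_{\nu,b_{k-1}}$.

Call a quantity negligible if it is $O(t^Ce^{-t^{1/5}})$. Each sigmoidal layer has Lipschitz constant $O(t)$. Suppose that its true input is negligibly far from $b_{k-1}$, and that none of the forms met there is small. Then its true output is negligibly far from $b_k$. By induction, a pattern which meets no small form gives case (a).

Otherwise every pattern meets a small form. Mark it with $(k,b_{k-1})$, where $k$ is the first layer in which this happens. Different marks require different small forms, so there are at most two marks. Patterns with the same mark have negligibly different true inputs to layer $k$, and hence negligibly different outputs. If there is only one mark, take $G$ constant.

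Let the two marks be $(k,b)$ and $(k',b')$, with $k\le k'$. No pattern is marked before layer $k$. A pattern therefore has the first mark exactly when $b_{k-1}=b$.

If $k\le H$, one threshold gate in layer $k$ can test this equality, and later gates can copy the result to layer $H$. If $k=H+1$, then $k'=k$ and $b\ne b'$. A node of layer $H$ at which $b$ and $b'$ differ already distinguishes the marks. In either case we obtain the required $G$. □

### 6.4 Recurrence Lemma

**Lemma 5** *(Recurrence Lemma).* Let $\beta$ be constant and let $V\subset\mathbb R^D$ be a subspace of codimension two. Let $K$ be a non-empty open cone in $V$, and $U$ a non-empty bounded open subset of $V^\perp$. For any $r_0$ and any start, the set
$$A=\{p+w':p\in U,\ w'\in K,\ |w'|>r_0\}$$
is almost surely visited at arbitrarily late times.

*Proof.* Since $a$ lies between positive constants, the measure $a\,dw$ inherits volume doubling and the Poincaré inequality from Lebesgue measure. These imply two-sided Gaussian bounds (Grigor'yan, 1991; Saloff-Coste, 2002, chapter 5). That is, the transition density satisfies
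$$c\,s^{-D/2}e^{-C|x-y|^2/s}\le \mathsf p_s(x,y)\le C\,s^{-D/2}e^{-c|x-y|^2/s}\qquad(s>0).$$

As $U$ is bounded, the upper bound gives $\mathbb P_x(W_s\in A)\le C/(1+s)$ for every $x$. For large $s$, the set $A\cap B_{\sqrt s}$ has volume at least $cs^{(D-2)/2}$. The lower bound then gives $\mathbb P_x(W_s\in A)\ge c/s$ for all large $s\ge|x|^2$, with $c$ independent of $x$.

Let $Z$ be the time spent in $A$ during $[t,t^2]$, where $t$ is large. Then $\mathbb E_xZ\ge c\log t$. The Markov property gives $\mathbb E_xZ^2\le C\log t\;\mathbb E_xZ$. Hence
$$\mathbb P_x(Z>0)\ge\frac{(\mathbb E_xZ)^2}{\mathbb E_xZ^2}\ge c .$$
The probability of a future visit is thus bounded below uniformly over all positions. Lévy's zero-one law completes the proof. □

### 6.5 Application

**Theorem 1.** With the bounded cost, the following hold from every start.

(a) If $F$ is computable with a layer to spare and the temperature is constant, then $E_\infty=0$ almost surely.

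(b) If $F$ is not computable with a layer to spare and the schedule is slow, then $E_\infty\ge\min\{\delta^2/2,\ (1-2\delta)^2/4\}$ almost surely.

In particular, search at any constant temperature is reliable if and only if $F$ is computable with a layer to spare.

*Proof.* (a) Choose hidden weights for which every node in layer $H$ of the threshold network computes $F$. After decreasing the biases slightly, no hidden wall form met by a pattern is zero. Complete these weights to a vector $w_*$ with zero output weights.

Let $V$ be defined by $\phi=0$ and $\phi+\sum_jv_j=0$, and let $K\subset V$ be a narrow open cone about $w_*$. On the set $A$ of lemma 5, the hidden wall forms met by the patterns keep their signs and have modulus at least $c|w'|$. The hidden outputs are therefore exponentially close to their binary values, and
$$z^\alpha=\phi+F(\alpha)\sum_jv_j+o(1)\qquad\text{as }|w'|\to\infty .$$
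The quantities $\phi$ and $\phi+\sum_jv_j$ are coordinates for $p$. Let $U$ be a small neighborhood of the point where they equal $f^{-1}(\delta)$ and $f^{-1}(1-\delta)$. Given $\varepsilon>0$, taking $U$ small and $r_0$ large makes $E<\varepsilon$ throughout $A$. Lemma 5 applies.

(b) By lemma 3, the hypotheses of lemma 4 hold at all large times. Its first alternative gives $E\ge\delta^2/2-o(1)$. In the second alternative, $G$ is neither $F$ nor $1-F$. Two patterns with different targets therefore have the same value of $G$, and $E\ge e_*-o(1)$. □

**Theorem 2.** For XOR with the bounded cost and one hidden layer of $m\ge2$ nodes, at any constant temperature and from any start,
$$E_\infty=\min\Bigl\{\frac{\delta^2}{2},\ \frac{(1-2\delta)^2}{3}\Bigr\}\quad\text{almost surely.}$$
The same number is an almost sure lower bound for $E_\infty$ under every slow schedule.

*Proof.* In alternative (b) of lemma 4, the function $G$ is linearly separable. It is therefore constant, or depends on one input, or separates one corner of the square from the other three. The least errors of outputs depending only on $G$ are respectively $(1-2\delta)^2/2$, $(1-2\delta)^2/2$ and $(1-2\delta)^2/3$. Together with alternative (a) and lemma 3, this proves the lower bound.

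To approach $(1-2\delta)^2/3$, repeat the proof of theorem 1(a) with all hidden nodes computing AND. Centre $U$ where pattern $(1,1)$ receives its target and the other three receive the mean of their targets.

To approach $\delta^2/2$, let node 1 compute AND and the other nodes compute NOR. Define $V$ by $\phi=v_1=0$, and give $w_*$ the output weights $v_j=-1$ for $j\ge2$. Centre $U$ where $f(\phi)=1-\delta$ and $f(\phi+v_1)=\delta$. On $A$, three patterns are then nearly correct, while the output for $(0,0)$ tends to zero as $|w'|\to\infty$. Lemma 5 applies in both constructions. □

**Remark.** The class (b) stationary points of Lisboa and Perantonis (1991) have error $(1-2\delta)^2/4$. The floor in theorem 2 exceeds this when $\delta>1/(2+\sqrt2)\approx0.293$. By lemma 1, there are then starts from which the search, with probability close to one, never descends even to the level of that plateau.

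## 7 Reasoning with an Unbounded Cost

In this section $H=1$, the temperature is constant, and either unbounded cost is used. The density $a$ is no longer bounded below, so the estimates of section 6 are unavailable. We use a variational bound instead.

### 7.1 Entrapment Lemma

**Lemma 6** *(Entrapment Lemma).* Let $\Omega\subset\mathbb R^D$ be open. Let $g\ge0$ be a function and $J$ a vector field, both locally Lipschitz and with closed supports contained in $\Omega$. Suppose that $\operatorname{div}J\ge0$ almost everywhere, and that $J=0$ wherever $g=0$. Let $h_R(w)$ be the probability, starting at $w\in\Omega$, of reaching the complement of $B_R$ before leaving $\Omega$. Then
$$\int(-\log h_R)\operatorname{div}J\ \le\ I(R):=\int_{B_R\cap\{g>0\}}\frac{|J+a\nabla g|^2}{4ag}. \tag{7}$$

*Proof.* In $\Omega\cap B_R$ we have $\operatorname{div}(a\nabla h_R)=0$. Within $\Omega$, the function $h_R$ is smooth up to the sphere $\partial B_R$, and equals 1 on and outside it. Put $\Phi=\log\bigl((h_R+\varepsilon)/(1+\varepsilon)\bigr)$. Then $\operatorname{div}(a\nabla\Phi)=-a|\nabla\Phi|^2$ in $\Omega\cap B_R$. On the sphere, $\Phi=0$ and its outward derivative is non-negative.

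The supports of $g$ and $J$ avoid $\partial\Omega$, so integration by parts over $B_R$ gives
$$0\le\int\bigl(a\nabla g\cdot\nabla\Phi-ag|\nabla\Phi|^2\bigr),\qquad \int(-\Phi)\operatorname{div}J=\int J\cdot\nabla\Phi .$$
Both $J$ and $\nabla g$ vanish almost everywhere on $\{g=0\}$. Adding the two relations and completing the square,
$$\int(-\Phi)\operatorname{div}J\le\int_{B_R}\bigl((J+a\nabla g)\cdot\nabla\Phi-ag|\nabla\Phi|^2\bigr)\le I(R).$$
Let $\varepsilon$ decrease to zero. □

### 7.2 Collapse Lemma

Let $G$ be a linearly separable Boolean function which satisfies one of the following conditions.

* **(A)** $G\equiv0$.
* **(B)** $G$ takes each value at least three times, and $m\ge3$.

We construct a trap in which every hidden node nearly computes $G$. Define the *margins* $\mu_j^\alpha=(2G(\alpha)-1)x_j^\alpha$, and let $\mu_{(1)}\le\mu_{(2)}\le\mu_{(3)}$ be the three smallest of these $mN$ numbers.

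Let $V$ be the subspace $\phi=0$ in case (A), and $\phi=\sum_jv_j=0$ in case (B). Its dimension $d$ is at least three. Write $w=p+w'$ with $p\in V^\perp$ and $w'\in V$, and put $r=|w'|$ and $\sigma=\sqrt r$. The margins depend only on $w'$, and any three of them are linearly independent on $V$. The ideal outputs
$$z_0^\alpha=\phi+G(\alpha)\sum_jv_j$$
depend only on $p$, and together determine it.

For a large fixed $r_0$, the trap is
$$\Omega=\{w:\ \mu_{(1)}>-\sigma,\ \ \mu_{(3)}>\sigma,\ \ |p|<r,\ \ r>r_0\}.$$
Call a pattern *ordinary* at $w$ if all its margins exceed $\sigma$. At each point of $\Omega$, all but at most two patterns are ordinary, and
$$|z^\alpha-z_0^\alpha|\le Cre^{-\sigma}\quad\text{for ordinary }\alpha. \tag{8}$$

**Lemma 7** *(Collapse Lemma).* From any start, there is a positive probability that $W_t\in\Omega$ for all $t\ge1$ and that $r(W_t)\to\infty$.

*Proof.* On $\Omega$, each value of $G$ is taken at an ordinary pattern. Equations (1) and (8) therefore give
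$$a\le Ce^{-c|p|}\quad\text{on }\Omega. \tag{9}$$

*(i) The test functions.* Let $\chi(x)=\min(1,\max(0,x))$, and define
$$\eta=\chi\Bigl(\frac{4\mu_{(1)}}\sigma+2\Bigr)\,\chi\Bigl(\frac{\mu_{(3)}}\sigma-2\Bigr)\,\chi\Bigl(3-\frac{|p|}\sigma\Bigr)\,\chi(r-r_0-1),$$
$$\zeta=\chi\Bigl(\frac{\mu_{(1)}}\sigma-3\Bigr)\,\chi\Bigl(2-\frac{|p|}\sigma\Bigr)\,\chi(r-r_0-2).$$
The support of $\eta$ lies in $\Omega$, and $\eta=1$ wherever $\zeta>0$. Put
$$g_0=r^{2-d},\qquad a_0(p)=\exp\Bigl(-\beta\sum_\alpha e_\alpha(z_0^\alpha)\Bigr),\qquad g=\eta^2g_0,\qquad J=-\zeta a_0\nabla g_0 .$$
Since $g_0$ is harmonic on $V\setminus\{0\}$ and $a_0$ depends only on $p$,
$$\operatorname{div}J=(d-2)\,a_0\,r^{1-d}\,\partial_r\zeta .$$
With $p$ fixed, $\zeta$ is non-decreasing along each ray of $V$. It rises from 0 to 1 along each ray of the open cone $\mu_{(1)}>0$. That cone is non-empty because $G$ is linearly separable. Thus $\operatorname{div}J$ is non-negative, and is positive on a set of positive measure.

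The integrand of $I(R)$ is at most
$$Cr^{-d}\,\frac{(a\eta^2-a_0\zeta)^2}{a\eta^2}+2r^{2-d}\,a\,|\nabla\eta|^2. \tag{10}$$
This is bounded on bounded sets, and $|p|\le3\sigma$ on the support of $\eta$. It remains to integrate (10) over shells $L\le r\le2L$ with $L$ large.

By the *mass* of a set we mean the integral of $a$ over its intersection with the shell and the support of $\eta$. By (9), the total mass is $O(L^d)$, and the set $|p|\ge\sigma$ has mass smaller than any power of $L$. For $k\le3$, requiring $k$ margins to have modulus $O(\sigma)$ leaves mass $O(L^{d-k/2})$.

*(ii) The first term of (10).* Where $\zeta>0$, all patterns are ordinary, so (1) and (8) give $a_0/a=1+O(1/r)$. The first term is therefore at most $Cr^{-d}a$ throughout, and at most $Cr^{-d-2}a$ where $\zeta=1$.

Where $\eta>0$ and $\zeta<1$, either $|\mu_{(1)}|\le4\sigma$ or $|p|\ge\sigma$. This set has mass $O(L^{d-1/2})$. The first term thus contributes $O(L^{-1/2})$.

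*(iii) The second term of (10).* Almost everywhere $|\nabla\eta|\le C/\sigma$, so this term is at most $CL^{1-d}a$. We show that the set where $\nabla\eta\ne0$ has mass $O(L^{d-3/2})$.

The third factor of $\eta$ varies only where $|p|\ge2\sigma$. The second varies only where $\mu_{(3)}\le3\sigma$, in which case three margins have modulus at most $3\sigma$. Both sets satisfy the required bound.

The first factor varies only where some margin $\mu_j^\alpha$ lies in $[-\sigma/2,-\sigma/4]$. Node $j$ is then saturated on the wrong side, and this confines one more combination of the output weights. To see it, put $\gamma_i=y_i^\alpha-G(\alpha)$. The vector $\gamma$ depends only on the hidden weights, and
$$z^\alpha=z_0^\alpha+\gamma\cdot v,\qquad|\gamma_j|\ge\tfrac34 .$$
Let $v'$ be the $v$-component of $w'$. In case (A), $v'$ ranges over $\mathbb R^m$. In case (B) it ranges over the subspace $\sum_iv_i'=0$. In that case some node has $|\gamma_i|\le\frac14$, because $m\ge3$ and at most two margins fail to exceed $\sigma$.

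In both cases, therefore, the linear form $v'\mapsto\gamma\cdot v'$ has norm bounded below. Also $|\gamma\cdot v'|\le|z^\alpha|+C|p|$. Combining (1) with (9) gives
$$a\le Ce^{-c|p|-c|\gamma\cdot v'|}.$$
Integrate first over $p$ and $v'$ with the hidden weights fixed. This saves a factor $L$ compared with the total mass. The restriction on $\mu_j^\alpha$ saves a further factor $L^{1/2}$. The mass is $O(L^{d-3/2})$, and the second term contributes $O(L^{-1/2})$.

*(iv) Conclusion.* Summing over dyadic shells shows that $\sup_RI(R)<\infty$. As $R$ increases, $h_R$ decreases to a limit $h$. By (7) and monotone convergence, $h>0$ almost everywhere on $\{\operatorname{div}J>0\}$. Since there is no explosion, $h$ is at most the probability of staying in $\Omega$ forever. The law of $W_1$ is equivalent to Lebesgue measure, so from any start the search stays in $\Omega$ from time 1 onwards with positive probability.

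Finally, from the points of any bounded set, the probability of reaching $\{r<r_0\}$ within unit time is bounded below. A run which stays in $\Omega$ therefore almost surely leaves each bounded set for good. As $|p|<r$ on $\Omega$, this gives $r(W_t)\to\infty$. □

### 7.3 Application

**Theorem 3.** Use either unbounded cost, one hidden layer, any constant temperature and any start. Let $N_0$ be the number of patterns in the smaller class of $F$.

(a) If $N_0\ge3$, then for every $m$ there is a positive probability that $E_\infty\ge(N_0-2)e_*$.

(b) If $n\ge3$ and $m\ge3$, then for every task there is a positive probability that $E_\infty\ge e_*$. In particular, the search is not reliable.

*Proof.* (a) Apply lemma 7 with $G\equiv0$. At every late time the ordinary patterns include $N_0-2$ disjoint pairs with different targets. By (1) and (8), each pair contributes at least $e_*-o(1)$.

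(b) By (a), we may suppose that $N_0\le2$. Interchange the names 0 and 1 in some input coordinates so that the zero pattern belongs to the smaller class. Apply lemma 7 with
$$G(\alpha)=\alpha_1\wedge(\alpha_2\vee\alpha_3),$$
which satisfies condition (B).

We claim that the zero pattern is ordinary throughout $\Omega$. Name patterns by their first three bits, the others being zero. Since $x_j^\alpha$ is affine in $\alpha$, we have $x_j^{000}+x_j^{111}=x_j^{100}+x_j^{011}$. In terms of margins,
$$\mu_j^{000}=\mu_j^{100}+\mu_j^{011}+\mu_j^{111}.$$
Suppose that $\mu_j^{000}\le\sigma$. Then at least two terms on the right exceed $\sigma$, and the third exceeds $-\sigma$. Their sum exceeds $\sigma$, a contradiction.

Now $G$ vanishes on at least five patterns, of which at least three belong to the larger class. At each time one of these three is ordinary. By (8) it has nearly the same output as the zero pattern, so $E\ge e_*-o(1)$. □

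For parity, the best constant output has error $Ne_*/2$. Part (a) says that with positive probability the error floor is at least the fraction $1-2^{2-n}$ of this, however many hidden nodes are used.

For XOR we have $N_0=2$, and part (a) gives nothing. The same method still yields a very long delay.

**Theorem 4.** For XOR with either unbounded cost and one hidden layer of any width, let the temperature be constant and the initial weights have a non-degenerate Gaussian distribution. Let $\tau$ be the first time at which $E<e_*/2$. Then
$$\mathbb P(\tau>t)\ge(\log t)^{-C}\quad\text{for all large }t .$$

*Proof.* Take $G\equiv0$ and $\Omega'=\Omega\cap\{\mu_{(2)}>\sigma\}$. On $\Omega'$ at least three patterns are ordinary. They include both classes, so $E>e_*/2$ on $\Omega'$ when $r_0$ is large.

In the proof of lemma 7, replace the second factor of $\eta$ by
$$\chi\Bigl(\frac{4\log(\mu_{(2)}/2\sigma)}{\log r}\Bigr),$$
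taken to be zero when $\mu_{(2)}\le2\sigma$. This factor equals 1 when $\mu_{(2)}\ge2r^{3/4}$. Replace the first factor of $\zeta$ by $\chi(\mu_{(1)}r^{-3/4}-3)$. We still have $\eta=1$ where $\zeta>0$, and the hypotheses of lemma 6 hold for $\Omega'$.

The first term of (10) now contributes $O(L^{-1/4})$ per shell. The gradients of the unchanged factors of $\eta$ contribute as before. The new factor has gradient at most $C/(\mu_{(2)}\log r)$. Where it varies on the support of $\eta$, we have $|\mu_{(1)}|\le\mu_{(2)}$ and $2\sigma\le\mu_{(2)}\le2r^{3/4}$. Using the two margins as coordinates, its contribution is at most
$$\frac C{(\log L)^2}\int_{L^{1/2}}^{CL^{3/4}}\frac{d\mu}{\mu}=O\Bigl(\frac1{\log L}\Bigr).$$
Summing over dyadic shells gives $I(R)\le C\log\log R$ for large $R$.

Restrict $\operatorname{div}J$ to a fixed ball on which it has positive integral, and normalize it to a probability density $\pi$. This density is bounded. Equation (7) and Jensen's inequality give
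$$\int h_R\,\pi\ge(\log R)^{-C}. \tag{11}$$

It remains to convert distance into time. Let $\omega=(\phi,v)$, and let $u$ denote the hidden weights and biases. By convexity, $\omega\cdot\nabla_\omega E=\sum_\alpha z^\alpha e_\alpha'(z^\alpha)\ge-C$. Since $xf'(x)$ is bounded, (1) gives
$$|u\cdot\nabla_uE|=\Bigl|\sum_{\alpha,j}e_\alpha'(z^\alpha)\,v_j\,x_j^\alpha f'(x_j^\alpha)\Bigr|\le C(1+|\omega|^2).$$
Start from $\pi$ and stop on leaving $B_R$. Itô's formula gives first $\mathbb E|\omega_t|^2\le C(1+t)$, and then $\mathbb E|W_t|^2\le C(1+t)^2$. With $R=t^2$, the probability of leaving $B_R$ by time $t$ is thus $O(t^{-2})$.

By (11), the search stays in $\Omega'$ until time $t$ with probability at least $(2\log t)^{-C}-O(t^{-2})$. A Gaussian density dominates a positive multiple of $\pi$, and the result follows on increasing $C$. □

## 8 Discussion

The absence of regional local minima and the reliability of thermal search are different properties. The former is preserved by every homeomorphism of weight space, by Hamey's transformation lemma. The latter depends on how thin the set of solutions becomes at large weights. The 2-2-1 XOR network with the bounded cost has the first property and lacks the second.

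Width and depth also play different roles. Widening a single hidden layer removes regional local minima, but does not affect theorems 2 and 3. With the bounded cost, one extra layer containing a single node makes the search reliable for every task that the original threshold network could compute. The extra node reduces the inputs of the output node to two values, so that two small wall forms suffice.

Weight decay removes these failures. Adding any positive multiple of $|w|^2$ to the cost makes the Gibbs measure finite. Search at constant temperature is then recurrent and visits every open set, including those where the unpenalized error is small.

The results have several limits. They concern the diffusion (2), and no claim is made for discrete algorithms or for the noise of stochastic gradient descent. The failure in theorem 2 is a failure to reach the target values, and for small $\delta$ the patterns are correctly classified near the floor. The condition $\delta>0$ is needed there: when $\delta=0$ the error tends to zero along an open cone, and lemma 5 gives success. Theorem 3 does not estimate the probability of entrapment from a typical start. Finally, reliability of XOR under the unbounded costs remains open, as does the behaviour of schedules faster than (3).

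## 9 Conclusion

For squared error with a sigmoidal output, thermal search at constant temperature is reliable exactly for the tasks that the network can compute with a layer to spare. The reason is that at late times noise can make two wall forms small together, but not three. For XOR this gives an explicit error floor, which slow logarithmic cooling does not reduce.

For cross-entropy and for a linear output, with one hidden layer of at least three nodes, every non-constant task on three or more bits admits permanent entrapment at every constant temperature. In both settings, a non-ascending trajectory to a solution may exist from every point while the search fails to find one.
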